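# Last iterate rates of noiseless SGD up to the edge of mean-square stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For noiseless least squares, the last iterate of stochastic gradient descent (SGD) with constant step-size $\gamma$ converges at the dimension-free rate $1/T$ when $\gamma<2/R$, where $R$ bounds the squared norm of the features. However, the algorithm remains mean-square stable up to a threshold $2/\kappa$ that is typically larger. We determine what happens in between. Up to logarithmic factors, the worst-case rate is $T^{-1+s_\gamma}$, where
$$s_\gamma=\frac12-\frac{\operatorname{arccosh}\sqrt{2/(\gamma\kappa)}}{2\operatorname{arccosh}\sqrt{R/\kappa}}$$
increases continuously from $0$ to $1/2$. One bounded distribution attains this rate for all these step-sizes, and on it averaging is polynomially faster than the last iterate. At $\gamma=2/R$ the sharp bound is $(\ln T)^{3/2}/T$. Logarithmic regularity of the features removes the slowdown, and capacity and source conditions give the usual fast rates for every $\gamma<2/\kappa$.

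## 1 Introduction

When a linear model fits the data exactly, the noise of SGD vanishes at the optimum. One then expects a constant step-size to suffice, with no averaging. Varre, Pillaud-Vivien and Flammarion [14] proved dimension-free last-iterate bounds of this kind under three increasingly strong conditions on the features: a fourth moment bound with constant $R$, a logarithmic refinement of it, and a capacity condition. Their step-sizes are small. Later work reached the rate $1/T$ for every $\gamma<2/R$ when $\|X\|^2\le R$ [6, 13].

The value $2/R$ is where the expected squared distance to the optimum stops being a Lyapunov function. Divergence starts later, at the threshold $2/\kappa$ identified by Défossez and Bach [4]. Below that threshold SGD converges linearly in finite dimension, but at a speed proportional to the smallest eigenvalue of the covariance. This gives no information in the non-parametric setting of [14]. We therefore ask:

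*Does the last iterate keep its dimension-free rate, with no need for averaging, at every stable step-size?*

The answer separates the first two conditions of [14]. It is negative under the fourth moment bound and positive under the logarithmic refinement.

**Main contributions.**

- For $2/R\le\gamma<2/\kappa$, we find the exact worst-case exponent $1-s_\gamma$ of the last iterate. A large step-size lowers the effective source exponent by $s_\gamma$. For misspecified targets, it can make the risk diverge although the recursion is stable.
- On the extremal distribution, the averaged iterate has risk $O((\ln T)^{s_\gamma}/T)$. Averaging thus gains a power of $T$ on noiseless data.
- We obtain the sharp behavior at the transition $\gamma=2/R$ and just below it.
- For regular features, we extend the rates $1/T$ and $1/T^{1+\alpha\wedge\beta}$ of [14] to all $\gamma<2/\kappa$.

The main tool is a Schatten norm whose index depends on the step-size. It takes the place of the squared distance as a Lyapunov function.

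### 1.1 Related Work

**Last iterate under interpolation.** Berthier, Bach and Gaillard [3] obtained tight non-parametric rates for the best iterate, and [14] treated the last one. At $\gamma=1/R$, the known rate improved from $T^{-1/4}$ [7] to $T^{-1/2}$ [1], $T^{-3/4}$ [5] and finally $1/T$ [6]. Schliserman and Koren [13] prove $O(1/(\gamma(2-\gamma R)^3T))$ for $R$-smooth quadratic losses and all $\gamma<2/R$, and leave the dependence on $2-\gamma R$ open. The exponents in [1, 7] vary with the step-size, but [6, 13] show that this variation comes from the analysis. None of these results covers $\gamma\ge2/R$.

**Stability thresholds.** The constant $\kappa$ is due to [4], who note that it allows larger steps than the condition of [2]. See also [11] for exact mean-square stability in finite dimension. When the noise covariance has a closed spectral form, as for Gaussian features, power-law asymptotics are available throughout the stable range [15]. We assume no such form.

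**Semigroup methods.** For form-bounded perturbations of Markov generators, the range of $L^p$ spaces on which the semigroup is controlled depends on the size of the perturbation [10]. Our use of Schatten norms follows this idea, and our exponent resembles the $\ell^p$ spectral formulas for random walks on trees [8]. The contour argument is standard for analytic semigroups [12]. The relevance of analyticity to the last iterate was pointed out in [6].

## 2 Set-up: noiseless least squares and its two thresholds

Let $X$ be a random vector in a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$. Its covariance $H=\mathbb E[XX^\top]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Restricting to the closed span of the data, we assume that $H$ is injective. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for Schatten norms.

**Model and algorithm.** The output is $Y=\langle\theta_*,X\rangle$ and the risk is $\mathcal R(\theta)=\frac12\mathbb E(\langle\theta,X\rangle-Y)^2$. From i.i.d. samples $(x_t,y_t)$, SGD computes
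$$\theta_0=0,\qquad\theta_{t+1}=\theta_t-\gamma(\langle\theta_t,x_t\rangle-y_t)x_t .$$
We study $\mathsf f_t=\mathbb E\mathcal R(\theta_t)$. The next two assumptions hold throughout.

**Assumption 1 (fourth moment).** $\mathbb E[\|X\|^2XX^\top]\preccurlyeq RH$.

**Assumption 2 (stability constant).** $\mathbb E(X^\top AX)^2\le\kappa\operatorname{tr}(HA^2)$ for every bounded symmetric $A$.

By Cauchy–Schwarz, Assumption 1 implies Assumption 2 with $\kappa=R$. We may therefore take $\kappa<R$, enlarging $R$ if necessary. The choice $A=I$ gives
$$\operatorname{tr}H\le\kappa,\qquad\mathbb E\|X\|^4\le\kappa^2.\tag{1}$$
Unless stated otherwise, the step-size satisfies
$$\rho:=\gamma\kappa/2<1 .$$
If $\kappa$ is the best constant and $\rho>1$, the risk diverges exponentially for some target (Lemma 1). If $\rho=1$, the scalar example $X=\pm\sqrt\kappa$ has constant risk.

**The two thresholds usually differ.** Suppose that $X$ has a density on $\mathbb R^d$ and that the best constants satisfy $\kappa=R$. An extremal $A$ gives equality in Cauchy–Schwarz, so $X$ is almost surely an eigenvector of $A$. Then $A$ is a multiple of $I$, which forces $\mathbb E[\|X\|^2XX^\top]=RH$. Outside this special case, the window $2/R<\gamma<2/\kappa$ is nonempty.

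**Source condition.** For $\beta>-1$, let $C_\beta=\|H^{-\beta/2}\theta_*\|^2$. As in [14], when $\beta<0$ we allow $\theta_*\notin\mathcal H$, and $Y$ is then an $L^2$ limit of linear functions. By Assumption 1 and induction on $t$, $\mathsf f_t$ is continuous in $\theta_*$ for the norm $\|H^{1/2}\cdot\|$. By truncation, it suffices to prove upper bounds for $\theta_*\in\mathcal H$.

The letters $c,C$ denote positive constants that depend only on $\gamma$, $\beta$ and the parameters in the assumptions on $X$. The symbol $\asymp$ means equality up to such constants.

## 3 Convergence rates over the stable range

**Summary of the results.** The first four rows of the table assume only $\theta_*\in\mathcal H$.

| Step-size | Additional assumption | Last iterate | Theorem |
|---|---|---|---|
| $\gamma<2/R$ | none | $(1-\gamma R/2)^{-3/2}/T$ | 4 |
| $\gamma=2/R$ | none | $(\ln T)^{3/2}/T$ | 1, 4 |
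| $2/R<\gamma<2/\kappa$ | none | $T^{-1+s_\gamma}$, up to logarithms | 1, 2 |
| $\gamma<2/\kappa$ | log-regular features | $1/T$ | 5 |
| $\gamma<2/\kappa$ | capacity and source | $1/T^{1+\alpha\wedge\beta}$ | 6 |

### 3.1 An exponent that depends on the step-size

Define $h>0$ by $\cosh^2h=R/\kappa$, and set
$$\Delta(s)=1-\rho\cosh^2\big((1-2s)h\big),\qquad 0\le s\le\tfrac12 .$$
This function is concave and increases from $1-\gamma R/2$ to $1-\rho$. For $2/R\le\gamma<2/\kappa$, its unique zero is the number $s_\gamma$ of the abstract.

**Theorem 1.** *Let $2/R\le\gamma<2/\kappa$ and $T\ge3$. For $0\le\beta\le s_\gamma$,*
$$\mathsf f_T\le\frac{6\,C_\beta}{\gamma^{1+\beta}}\left(\frac{\ln T}{1-\rho}\right)^{3/2}\frac1{T^{1+\beta-s_\gamma}} .$$
*If $\gamma>2/R$ and $-1<\beta<0$, then $\mathsf f_T\le C\,C_\beta(\ln T)^{3/2}\,T^{-(1+\beta-s_\gamma)}$.*

In particular, a source exponent $\beta\ge s_\gamma$ recovers the rate $1/T$ up to logarithms. The next result shows that all the exponents in Theorem 1 are exact.

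**Theorem 2.** *For every $0<\kappa<R$, there is a distribution with $\|X\|^2\le R$ that satisfies Assumption 2, has geometrically decreasing eigenvalues, and has the following property. For each $\beta>-1$ there is a target with $C_\beta<\infty$ such that, for every $\gamma\in[2/R,2/\kappa)$ and $T\ge3$,*
$$\mathsf f_T\ge\frac{c}{T^{1+\beta-s_\gamma}(\ln T)^2}.$$
*If the target may depend on $T$ and $\gamma$, subject to $C_\beta\le1$, the logarithm can be removed.*

For example, if $R=9\kappa$, the step-size $1/\kappa$ is only half the stability threshold, yet its worst-case rate for attainable targets is $T^{-3/4}$ up to logarithms.

**The mechanism.** A sample with $\gamma\|x\|^2>2$ overshoots. In our example, the overshoot passes error from a rarely observed direction to a more frequently observed one. Stability prevents a self-sustaining feedback loop, but it allows a constant amplification at each transfer. There are about $\ln T$ scales between the eigenvalues $1/T$ and $1$, so the amplifications compound to a power of $T$.

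**Misspecified targets.** For $-1<\beta<s_\gamma-1$, Theorem 2 gives $\mathsf f_T\to\infty$, with bounded features, noiseless square-integrable outputs and a stable step-size.

The slowdown can often be removed by averaging. Let $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$, and let $\mathsf N_T=\sum_i\min(1,\gamma T\lambda_i)$ be the effective dimension at time $T$.

**Theorem 3.** *For $2/R\le\gamma<2/\kappa$ and $T\ge1$,*
$$\mathbb E\mathcal R(\bar\theta_T)\le\frac{2e\,\|\theta_*\|^2}{\gamma T}\,\mathsf N_T^{\,s_\gamma}.$$

The distribution of Theorem 2 has $\mathsf N_T=O(\ln T)$. Hence, on one fixed problem with $\theta_*\in\mathcal H$, the averaged iterate beats the last one by a factor of at least $T^{s_\gamma-o(1)}$.

### 3.2 The logarithmic scale

We first examine the transition at $2/R$.

**Theorem 4.** *Let $\delta=1-\gamma R/2$.*

*(i) If $\delta>0$, then $\mathsf f_T\le2\|\theta_*\|^2/(\gamma\,\delta^{3/2}\,T)$ for all $T\ge1$.*

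*(ii) Let $0<\kappa<R$, $0\le\delta\le1/2$, and let $n$ be an integer with $n\ge n_0$ and $n\delta\le1$. There are a distribution with $\|X\|^2\le R$ satisfying Assumption 2, a unit target, and a horizon $T$ with $\ln T\asymp n$, such that $\mathsf f_T\ge c\,n^{3/2}/T$. Here $n_0$ and the constants depend only on $R$ and $\kappa$.*

Taking $\delta=0$ shows that the factor $(\ln T)^{3/2}$ in Theorem 1 cannot be improved at $\gamma=2/R$. Taking $n=\lfloor1/\delta\rfloor$ shows that $\delta^{-3/2}$ is the exact order of the best constant in (i). For least squares, this improves the factor $\delta^{-3}$ of [13] and answers the question raised there.

We now turn to the logarithmic condition of [14].

**Assumption 3 (log-regular features).** For some $\lambda_{\mathrm o}\ge\lambda_1$, $\ \mathbb E[\langle X,\ln(\lambda_{\mathrm o}H^{-1})X\rangle XX^\top]\preccurlyeq R_{\ln}H$.

**Theorem 5.** *Under Assumption 3, for every $\gamma<2/\kappa$ and $T\ge1$,*
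$$\mathsf f_T\le\frac{6(1+Q)}{(1-\rho)^{3/2}}\,\frac{\|\theta_*\|^2}{\gamma T},\qquad Q=R\sqrt{\gamma/\lambda_{\mathrm o}}\;e^{2\gamma R_{\ln}}.$$

Assumption 3 was introduced to remove a logarithm, and below $2/R$ it is no longer needed for that purpose. Above $2/R$ it gains the polynomial factor $T^{s_\gamma}$.

### 3.3 Capacity and source conditions

**Assumption 4 (capacity).** For some $\alpha\in(0,1)$, $\ \mathbb E[\langle X,H^{-\alpha}X\rangle XX^\top]\preccurlyeq R_\alpha H$.

**Theorem 6.** *Under Assumption 4, for every $\beta>-1$, $\gamma<2/\kappa$ and $T\ge1$,*
$$\mathsf f_T\le\frac{C\,C_\beta}{T^{1+\alpha\wedge\beta}}.$$

**Comparison with the literature.** In [14], this rate requires $\gamma^{1-\alpha}\le(32R_\alpha\sum_nn^{-1-\alpha})^{-1}$. Here it holds up to the stability threshold, so the step-size need not depend on $\alpha$. Eigenvalue decay cannot replace Assumption 3 or 4: the distribution of Theorem 2 has $\operatorname{tr}H^{1-\alpha}<\infty$ for every $\alpha<1$.

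## 4 The covariance recursion and proof outline

**Recursion on operators.** Define
$$\mathcal MA=\mathbb E[(X^\top AX)XX^\top],\qquad\mathcal LA=\gamma(HA+AH)-\gamma^2\mathcal MA,\qquad\mathcal P=\mathcal I-\mathcal L .$$
Since $\mathcal PA=\mathbb E[(I-\gamma XX^\top)A(I-\gamma XX^\top)]$, the map $\mathcal P$ preserves positivity. The operators $M_t=\mathbb E[(\theta_t-\theta_*)(\theta_t-\theta_*)^\top]$ satisfy $M_{t+1}=\mathcal PM_t$. By (1), $\mathcal P$ is bounded on symmetric Hilbert–Schmidt operators, and it is self-adjoint there. Hence
$$2\mathsf f_t=\operatorname{tr}(HM_t)=\theta_*^\top(\mathcal P^tH)\theta_* .\tag{2}$$
The first lemma is a dimension-free form of the criterion of [4].

**Lemma 1 (stability).** *If $\rho<1$, the spectrum of $\mathcal P$ lies in $[-\rho^2,1]$. If $\kappa$ is the best constant in Assumption 2 and $\rho>1$, then $\limsup_t\mathsf f_t^{1/t}>1$ for some $\theta_*\in\mathcal H$.*

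**Schatten norms.** Assumption 1 is suited to the trace and operator norms, and Assumption 2 to the Hilbert–Schmidt norm. The central lemma interpolates between them, with a better constant than the geometric mean $R^{1-2s}\kappa^{2s}$. We state it on the complexification of $\mathcal H$, keeping $X$ real.

**Lemma 2 (interpolation).** *Let $s\in(0,1/2]$ and $q=1/s$. For every bounded Hermitian $D\succcurlyeq0$,*
$$\mathbb E\big[(X^\top DX)(X^\top D^{q-1}X)\big]\le\kappa\cosh^2\big((1-2s)h\big)\operatorname{tr}(HD^q).$$

For real symmetric $D\succcurlyeq0$, this reads
$$\operatorname{tr}(D^{q-1}\mathcal LD)\ge2\gamma\Delta(s)\operatorname{tr}(HD^q).\tag{3}$$
So the Schatten $q$-norm is dissipated as soon as $s\ge s_\gamma$.

**From time averages to the last iterate.** Inequality (3) controls sums of $\mathsf f_t$ over time. To isolate one iterate, we bound the resolvent of $\mathcal L$ on a contour that enters the left half-plane. For $\varepsilon>0$ and $\Delta\in(0,1]$, define $\varphi\in(0,\pi/3]$ and $\Gamma$ by
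$$\cos\varphi=1-\Delta/2,\qquad\Gamma=\{\varepsilon+ye^{\pm i(\pi/2+\varphi)}:y\ge0\}.$$

**Lemma 3 (domination).** *For each $\zeta\in\Gamma$, there are a trace-class Hermitian $D_\zeta\succcurlyeq0$ and $\omega\in\{e^{\pm i\varphi}\}$ such that*
$$\big|v^\top[(\zeta+\mathcal L)^{-1}H]v\big|\le v^\top D_\zeta v\quad\text{for all }v\in\mathcal H,\tag{4}$$
$$\varepsilon\cos\varphi\,D_\zeta+\gamma(\omega HD_\zeta+\bar\omega D_\zeta H)\preccurlyeq H+\gamma^2\mathcal MD_\zeta.\tag{5}$$
*If moreover $\Delta=\Delta(s)$ for some $s\in(0,1/2]$, then*
$$D_\zeta\preccurlyeq\frac2{\gamma\Delta}(\varepsilon+\gamma H)^{-s}.\tag{6}$$

The rotation $\omega$ adds a commutator to the recursion. This commutator vanishes when we take the trace against a power of $D_\zeta$, so Lemma 2 still applies.

**Lemma 4 (inversion).** *Let $\varepsilon=1/T$. If $\theta_*^\top D_\zeta\theta_*\le K$ for all $\zeta\in\Gamma$, then*
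$$2\mathsf f_T\le\frac{\sqrt2\,K}{T\sqrt\Delta}+\frac{2\|\theta_*\|^2}{\gamma(1-\rho)T}.$$

For the lower bounds, we use features supported on two consecutive scales, which is the equality case of the pointwise inequality behind Lemma 2. The recursion then reduces to a birth-and-death chain.

## 5 Conclusion and Perspectives

Mean-square stability alone does not preserve the rate $1/T$ in the interpolation regime. Between $2/R$ and $2/\kappa$, the worst-case exponent of the last iterate decreases from $1$ to $1/2$ along an explicit curve. Regular features repair this loss, and so does averaging when the effective dimension is small. We have not determined the exact logarithmic factor strictly inside the window. Our results also concern the expected risk only, and the behavior of a typical trajectory at these step-sizes remains open.

## References

[1] A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. 2025.

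[2] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.

[3] R. Berthier, F. Bach, P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. NeurIPS, 2020.

[4] A. Défossez, F. Bach. Constant step size least-mean-square: bias-variance trade-offs and optimal sampling distributions. arXiv:1412.0156.

[5] M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909.

[6] M. Dereziński, X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.

[7] I. Evron et al. Better rates for random task orderings in continual linear models. 2025.

[8] A. Figà-Talamanca, M. Picardello. *Harmonic Analysis on Free Groups*. Dekker, 1983.

[9] E. Heinz. Beiträge zur Störungstheorie der Spektralzerlegung. *Math. Ann.* 123, 1951.

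[10] V. Liskevich, Yu. Semenov. Some problems on Markov semigroups. In *Schrödinger Operators, Markov Semigroups, Wavelet Analysis, Operator Algebras*. Akademie Verlag, 1996.

[11] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[12] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

[13] M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.

[14] A. Varre, L. Pillaud-Vivien, N. Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183.

[15] M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. ICLR, 2023.

# Appendix

**Organization.** Appendix A proves the four lemmas, Appendix B the upper bounds, and Appendix C the lower bounds.

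## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Let $A$ be symmetric with $\|A\|_2=1$. Then
$$\langle A,\mathcal PA\rangle=\mathbb E\big[1-2\gamma\|AX\|^2+\gamma^2(X^\top AX)^2\big],$$
which is at most $1$ by Assumption 2.

For the lower bound, fix $X\neq0$ and put $u=X/\|X\|$, $y=\gamma\|X\|^2$ and $a=u^\top Au$. In an orthonormal basis starting with $u$, the first row and column of $A$ give $2\|Au\|^2-a^2\le1$. The integrand is therefore at least $(1-y)(1-ya^2)$. This is nonnegative if $y\le1$, and at least $1-y\ge-y^2/4$ if $y>1$. By (1), $\mathbb Ey^2/4\le\rho^2$, which proves the first claim.

For the second claim, choose a bounded symmetric $A$ with $\gamma\mathbb E(X^\top AX)^2>2\operatorname{tr}(HA^2)$. By dominated convergence, the inequality survives compression to a sufficiently large finite set of eigenvectors of $H$. After normalizing so that $\|A\|_2=1$, we have $\langle A,\mathcal PA\rangle=1+\eta>1$ and $\pm A\preccurlyeq kH$ for some $k$. Write the finite eigendecomposition $A=\sum_ja_jw_jw_j^\top$. Jensen's inequality and the positivity of $\mathcal P$ give
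$$(1+\eta)^{2t}\le\langle A,\mathcal P^{2t}A\rangle\le k\sum_j|a_j|\,w_j^\top(\mathcal P^{2t}H)w_j .$$
By (2), one of the $w_j$ is the required target. ∎

### A.2 Proof of Lemma 2

Let $\vartheta=1-2s\in[0,1)$. The function $\cosh y\mapsto\cosh(\vartheta y)$ is concave on $[1,\infty)$. Indeed, its derivative $\vartheta\sinh(\vartheta y)/\sinh y$ is nonincreasing in $y>0$, because $y\coth y$ is increasing. The tangent at $y=h$ gives
$$\cosh(\vartheta y)\le c_0+c_1\cosh y\quad(y\in\mathbb R),\qquad c_0+c_1\cosh h=\cosh(\vartheta h).$$
Here $c_1=\vartheta\sinh(\vartheta h)/\sinh h\ge0$, and $c_0\ge0$ because $\vartheta\tanh(\vartheta h)\le\tanh h$.

Substitute $e^y=a/z$ and multiply by $a$. For $z>0$ and $a\ge0$, we get
$$\tfrac12\big(z^{-\vartheta}a^{1+\vartheta}+z^\vartheta a^{1-\vartheta}\big)\le c_0a+\tfrac{c_1}2\big(z^{-1}a^2+z\big).$$
Apply this to $A=D^{q/2}$ by functional calculus, noting that $A^{1-\vartheta}=D$ and $A^{1+\vartheta}=D^{q-1}$. Evaluate both sides at $X$, use the arithmetic–geometric mean inequality on the left, and take the infimum over $z$ on the right:
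$$\sqrt{(X^\top DX)(X^\top D^{q-1}X)}\le c_0\,X^\top AX+c_1\sqrt{\|X\|^2\,X^\top A^2X}.$$

Since $X$ is real, $X^\top AX=X^\top(\operatorname{Re}A)X$, where the real part is taken entrywise in the eigenbasis of $H$. Moreover $\operatorname{tr}(H(\operatorname{Re}A)^2)\le\sum_{i,j}\lambda_i|A_{ij}|^2=\operatorname{tr}(HA^2)$. So Assumption 2 applies to $A$. Assumption 1 gives $\mathbb E[\|X\|^2X^\top A^2X]\le R\operatorname{tr}(HA^2)$. By Minkowski's inequality, the $L^2$ norm of the left side above is at most
$$(c_0\sqrt\kappa+c_1\sqrt R)\sqrt{\operatorname{tr}(HA^2)}=\sqrt\kappa\,\cosh(\vartheta h)\sqrt{\operatorname{tr}(HD^q)}.$$
Squaring proves the lemma. ∎

### A.3 Proof of Lemma 3

By Lemma 1, $B=(\zeta+\mathcal L)^{-1}H$ is a well-defined complex symmetric Hilbert–Schmidt operator. It satisfies
$$\zeta B+\gamma(HB+BH)=F:=\mathbb E[(1+\gamma^2X^\top BX)XX^\top].$$
Choose $\omega=e^{-i\varphi}$ on the upper ray and $\omega=e^{i\varphi}$ on the lower ray, so that $\operatorname{Re}(\omega\zeta)=\varepsilon\cos\varphi>0$. The operators $S_t=e^{-\gamma\omega tH}$ are contractions. Differentiating $e^{-\omega\zeta t}S_tBS_t$ shows that
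$$B=\omega\int_0^\infty e^{-\omega\zeta t}S_tFS_t\,dt .$$
Define
$$F_+=\mathbb E[(1+\gamma^2|X^\top BX|)XX^\top],\qquad D=\int_0^\infty e^{-\varepsilon t\cos\varphi}S_tF_+S_t^*\,dt .$$
Both operators are positive, and they are trace class by (1). For real $v$,
$$v^\top S_tXX^\top S_tv=(v^\top S_tX)^2,\qquad v^\top S_tXX^\top S_t^*v=|v^\top S_tX|^2 .$$
The triangle inequality now gives (4). Differentiating the integrand of $D$ shows that the left side of (5) equals $F_+$. Applying (4) with $v=X$ gives $F_+\preccurlyeq H+\gamma^2\mathcal MD$, which is (5).

Now let $\Delta=\Delta(s)$ and $q=1/s$. Take the trace of (5) against $D^{q-1}$ and apply Lemma 2:
$$\varepsilon\cos\varphi\operatorname{tr}D^q+\gamma(2-\Delta)\operatorname{tr}(HD^q)\le\operatorname{tr}(HD^{q-1})+2\gamma(1-\Delta)\operatorname{tr}(HD^q).$$
Set $\Sigma=\operatorname{tr}[(\varepsilon/2+\gamma H)D^q]$. We use $\cos\varphi\ge\Delta/2$, then Hölder's inequality in an eigenbasis of $D$, then $\gamma\operatorname{tr}H\le2$:
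$$\Delta\Sigma\le\operatorname{tr}(HD^{q-1})\le(\operatorname{tr}H)^s\big(\operatorname{tr}(HD^q)\big)^{1-s}\le\gamma^{-1}2^s\Sigma^{1-s}.$$
Hence $\operatorname{tr}[(\varepsilon+\gamma H)D^q]\le2\Sigma\le4(\gamma\Delta)^{-q}$. The trace of the positive operator $(\varepsilon+\gamma H)^{1/2}D^q(\varepsilon+\gamma H)^{1/2}$ bounds its norm, so
$$D^q\preccurlyeq4(\gamma\Delta)^{-q}(\varepsilon+\gamma H)^{-1}.$$
The Löwner–Heinz inequality [9] states that $0\preccurlyeq A\preccurlyeq A'$ implies $A^s\preccurlyeq A'^s$ for $0<s\le1$. Together with $4^s\le2$, it gives (6). ∎

### A.4 Proof of Lemma 4

The spectrum of $-\mathcal L$ lies in $[-2,0]$, to the left of $\Gamma$. Therefore
$$e^{-T\mathcal L}H=\frac1{2\pi i}\int_\Gamma e^{T\zeta}(\zeta+\mathcal L)^{-1}H\,d\zeta .$$
On each ray, $|e^{T\zeta}|=e^{1-Ty\sin\varphi}$. By (4) and $\sin^2\varphi\ge\Delta/2$,
$$\theta_*^\top(e^{-T\mathcal L}H)\theta_*\le\frac{eK}{\pi T\sin\varphi}\le\frac{\sqrt2\,K}{T\sqrt\Delta}.$$

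It remains to compare $x^T$ with $e^{-T(1-x)}$ on $[-\rho^2,1]$. For $x=1-u\in[0,1]$, the inequality $(1-u)e^u\ge1-u^2$ gives
$$0\le e^{-Tu}-(1-u)^T\le Tu^2e^{-Tu}\le1/T .$$
For $x<0$, the difference is at most $\rho^{2T}+e^{-T}\le2e^{-(1-\rho)T}\le1/((1-\rho)T)$. By the spectral theorem,
$$\|\mathcal P^TH-e^{-T\mathcal L}H\|_2\le\frac{\|H\|_2}{(1-\rho)T}\le\frac2{\gamma(1-\rho)T}.$$
We conclude with (2). ∎

## B Proofs of the upper bounds

### B.1 Two comparisons with gradient descent

Let $G=I-\gamma H$. For $M\succcurlyeq0$ we have $\mathcal PM\preccurlyeq GMG+\gamma^2\mathcal MM$. Iterating gives an operator form of the recursion of [14]:
$$M_t\preccurlyeq G^tM_0G^t+\gamma^2\sum_{k<t}G^{t-1-k}(\mathcal MM_k)G^{t-1-k}.\tag{7}$$
Next, let $\eta_k=G^k\theta_*$ and $b_k=\eta_k^\top H\eta_k$. Telescoping the sequence $\mathcal P^{T-k}(\eta_k\eta_k^\top)$ and taking the trace against $H$ gives
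$$2\mathsf f_T\le b_T+\gamma^2\sum_{k<T}\mathbb E\big[\langle X,\eta_k\rangle^2\,X^\top(\mathcal P^{T-1-k}H)X\big].\tag{8}$$
Since $\gamma\lambda_1\le2\rho<2$, for each $p>0$ we have $\|H^pG^{2k}\|\le C(k+1)^{-p}$, with $C$ depending also on $p$. In particular $b_k\le CC_\beta(k+1)^{-1-\beta}$.

### B.2 Proof of Theorem 1

Take $s=s_\gamma+(\frac12-s_\gamma)/\ln T$ and $\Delta=\Delta(s)$. By concavity, $(1-\rho)/\ln T\le\Delta\le1-\rho$. Also $I\preccurlyeq\sqrt3\,(T^{-1}+\gamma H)^{-s}$, because $T^{-1}+\gamma\lambda_1\le3$. Lemmas 3 and 4 give
$$2\mathsf f_T\le\frac{2\sqrt2+2\sqrt3}{\gamma T\Delta^{3/2}}\;\theta_*^\top(T^{-1}+\gamma H)^{-s}\theta_* .$$
For $0\le\beta\le s_\gamma$,
$$(T^{-1}+\gamma\lambda)^{-s}\le T^{s-\beta}(\gamma\lambda)^{-\beta}\le\sqrt e\;T^{s_\gamma-\beta}(\gamma\lambda)^{-\beta}.$$
Since $(\sqrt2+\sqrt3)\sqrt e<6$, the first claim follows.

The case $\beta=0$ and (2) give $\|\mathcal P^nH\|\le C(\ln T)^{3/2}(n+1)^{s_\gamma-1}$ for $n\le T$, the cases $n\le2$ being immediate. Insert this in (8) and use Assumption 1:
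$$2\mathsf f_T\le b_T+CC_\beta(\ln T)^{3/2}\sum_{k<T}(T-k)^{s_\gamma-1}(k+1)^{-1-\beta}.$$
For $s_\gamma>0$ and $\beta<0$, the sum is $O(T^{s_\gamma-1-\beta})$. ∎

### B.3 Proof of Theorem 3

For $k\ge t$, the conditional mean of $\theta_k-\theta_*$ given $\theta_t$ is $G^{k-t}(\theta_t-\theta_*)$. Expanding the square,
$$2\,\mathbb E\mathcal R(\bar\theta_T)=\frac1{T^2}\sum_{t<T}\operatorname{tr}\Big[M_t\Big(\frac2\gamma(I-G^{T-t})-H\Big)\Big].$$
Let $W=\min(I,\gamma TH)$, so that $I-G^{T-t}\preccurlyeq2W$ and $\operatorname{tr}W=\mathsf N_T$. With $\varepsilon=1/T$, set
$$B=(\varepsilon+\mathcal L)^{-1}W=\sum_{t\ge0}(1+\varepsilon)^{-t-1}\mathcal P^tW\succcurlyeq0 .$$
Since $\sum_{t<T}\mathcal P^tW\preccurlyeq eB$, we obtain $\mathbb E\mathcal R(\bar\theta_T)\le2e\|B\|\|\theta_*\|^2/(\gamma T^2)$.

Let $s\in(s_\gamma,1/2]$ and $q=1/s$. The operator $B$ is Hilbert–Schmidt, so $\|B\|_q<\infty$. By (3) and Hölder's inequality,
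$$\varepsilon\|B\|_q^q\le\operatorname{tr}(B^{q-1}W)\le\|B\|_q^{q-1}\|W\|_q .$$
Thus $\|B\|\le T\|W\|_q\le T\,\mathsf N_T^{\,s}$. Let $s\downarrow s_\gamma$. ∎

### B.4 Proofs of Theorem 4(i) and Theorem 5

Write $D=D_\zeta$, and evaluate (5) at a top eigenvector $w$ of $D$. Since $w^*Hw>0$, we get the implication
$$\gamma^2\mathcal MD\preccurlyeq kH\quad\Longrightarrow\quad(2-\Delta)\gamma\|D\|\le1+k.\tag{9}$$

**Theorem 4(i).** Take $\Delta=\delta$. By Assumption 1, we may use $k=2(1-\delta)\gamma\|D\|$, and (9) gives $\|D\|\le1/(\gamma\delta)$. Lemma 4 and $1-\rho\ge\delta$ give the result.

**Theorem 5.** Take $s=1/2$ and $\Delta=1-\rho$. Let $\Pi$ be the spectral projector of $H$ onto the eigenvalues at most $\mu=\lambda_{\mathrm o}e^{-4\gamma R_{\ln}}$. Assumption 3 gives $\mathbb E[\|\Pi X\|^2XX^\top]\preccurlyeq H/(4\gamma)$. Split $x=\Pi x+(I-\Pi)x$ and apply (6) to the second part:
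$$x^\top Dx\le2\|D\|\|\Pi x\|^2+\frac{4\|x\|^2}{\gamma\Delta\sqrt{\gamma\mu}}.$$
So (9) applies with $k=\gamma\|D\|/2+4Q/\Delta$. As $2-\Delta\ge1$, we get
$$\gamma\|D\|\le2+8Q/\Delta,\tag{10}$$
uniformly in $\varepsilon$ and $\zeta$. Lemma 4 completes the proof. ∎

### B.5 Proof of Theorem 6

Assumption 4 implies Assumption 3 with $\lambda_{\mathrm o}=\kappa$ and $R_{\ln}=\kappa^\alpha R_\alpha/\alpha$. Theorem 5 therefore gives $\|\mathcal P^tH\|\le C/(t+1)$. Taking $\zeta=\varepsilon\downarrow0$ in (4) and (10) also gives $\sum_t\mathsf f_t\le C\|\theta_*\|^2$.

Consider first $\beta=\alpha$, so that $\|\theta_*\|^2\le\kappa^\alpha C_\alpha$. Take the trace of (7), and use $G^{2n}\preccurlyeq C(n+1)^{-\alpha}H^{-\alpha}$ with Assumption 4:
$$\operatorname{tr}M_t\le CC_\alpha t^{-\alpha}+C\sum_{k<t}\frac{\mathsf f_k}{(t-k)^\alpha}\le CC_\alpha t^{-\alpha}.$$
The last step uses the summability of $\mathsf f_k$ for $k\le t/2$, and $\mathsf f_k\le CC_\alpha/t$ for $k>t/2$. With $t=\lceil T/2\rceil$, we obtain
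$$2\mathsf f_T=\operatorname{tr}(M_t\,\mathcal P^{T-t}H)\le CC_\alpha T^{-1-\alpha}.$$

This holds for every target. By (2), it means that
$$x^\top(\mathcal P^nH)x\le C(n+1)^{-1-\alpha}\langle x,H^{-\alpha}x\rangle\quad\text{for all }x\text{ and }n\ge0 .$$
For general $\beta>-1$, insert this in (8) and use Assumption 4 again:
$$2\mathsf f_T\le b_T+CC_\beta\sum_{k<T}(T-k)^{-1-\alpha}(k+1)^{-1-\beta}.$$
Splitting the sum at $T/2$ shows that it is $O(T^{-1-\alpha\wedge\beta})$. ∎

## C Proofs of the lower bounds

### C.1 A family of distributions

Set
$$r=e^{2h},\qquad a=\frac R{1+r},\qquad p_j=(r^2-1)r^{-2j}\quad(j\ge1).$$
Then $\sum_jp_j=1$ and $\kappa=R/\cosh^2h=4ar/(1+r)$.

Let $\mathcal H=\bigoplus_{j\ge1}E_j$, where $E_j$ has finite dimension $d_j$ and orthogonal projector $\Pi_j$. Let $U_j$ be uniform on an orthonormal basis of $E_j$, and put $U_0=0$. Draw $J\sim(p_j)$ and a uniform sign $\xi$, all independently, and define
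$$X=\sqrt a\,\big(U_J+\xi\sqrt r\,U_{J-1}\big).$$
Then $\|X\|^2\le R$, and
$$H=\sum_j\frac{\ell_j}{d_j}\Pi_j,\qquad\ell_j=ap_j(1+1/r),\qquad\kappa\ell_j=4a^2p_j .$$

**Verification of Assumption 2.** Averaging over $\xi$,
$$\mathbb E(X^\top AX)^2=a^2\sum_jp_j\,\mathbb E\Big[(U_j^\top AU_j+rU_{j-1}^\top AU_{j-1})^2+4r(U_j^\top AU_{j-1})^2\Big].$$
Use $(x+y)^2\le2x^2+2y^2$ and $rp_{j+1}\le r^2p_{j+1}=p_j$. The right side is at most
$$4a^2\sum_jp_j\,\mathbb E\big[(U_j^\top AU_j)^2+(U_{j+1}^\top AU_j)^2\big]\le\kappa\sum_j\ell_j\,\mathbb E\|AU_j\|^2=\kappa\operatorname{tr}(HA^2).$$

**The recursion.** For $A=\sum_jg_j\Pi_j$ and $g_0=0$, we have $X^\top AX=a(g_J+rg_{J-1})$. Hence
$$\mathcal MA=\sum_j\frac{a^2p_j}{d_j}\big(rg_{j-1}+2g_j+r^{-1}g_{j+1}\big)\Pi_j .$$
So $\mathcal P$ acts on such operators through the tridiagonal matrix
$$(Pg)_j=g_j+w_j\big(rg_{j-1}-(4/\rho-2)g_j+r^{-1}g_{j+1}\big),\qquad w_j=\frac{\gamma^2a^2p_j}{d_j}.\tag{11}$$
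Its entries are nonnegative because $\mathcal P$ preserves positivity.

### C.2 Proof of Theorem 2

Take $d_j=1$ for all $j$. Then $\lambda_j=\ell_j\asymp r^{-2j}$, and $P$ is symmetric because $w_j/r=rw_{j+1}$.

Let $\nu=2(1-2s_\gamma)h>0$. The definition of $s_\gamma$ gives $4/\rho-2=2\cosh\nu$. By (11), the sequence
$$u_j=r^j\sinh(\nu j)\asymp r^{2j(1-s_\gamma)}\qquad(j\ge1)$$
satisfies $Pu=u$. The Doob transform $P_{jk}u_k/u_j$ is therefore the transition matrix of a Markov chain $(Z_t)$ on $\{1,2,\dots\}$, which we start at $Z_0=1$. It moves from $j$ to $j\pm1$ with probabilities
$$\pi_j^\pm=w_j\frac{\sinh(\nu(j\pm1))}{\sinh(\nu j)},\qquad\pi_j^-\le w_j\le\pi_j^+\le2w_j\cosh\nu .$$

Let $m_j$ be the square of the $j$-th coordinate of $\theta_*$. By (2), the inequality $H\succcurlyeq\lambda_1\Pi_1$ and the symmetry of $P$,
$$2\mathsf f_T\ge\lambda_1\sum_jm_j(P^T)_{1j}=\lambda_1u_1\,\mathbb E\Big[\frac{m_{Z_T}}{u_{Z_T}}\Big].\tag{12}$$

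It remains to locate $Z_T$. Put $V_t=r^{2Z_t}$, and note that $\bar w=w_jr^{2j}$ does not depend on $j$. The bounds on $\pi_j^\pm$ give
$$\bar w\,(r-1/r)^2\le\mathbb E[V_{t+1}-V_t\mid Z_t]\le C,\qquad\mathbb E[V_{t+1}^2-V_t^2\mid Z_t]\le CV_t .$$
Thus $\mathbb EV_T\asymp T$ and $\mathbb EV_T^2\le CT^2$. By the Paley–Zygmund and Markov inequalities, there are constants $c',C'$ such that
$$\mathbb P(c'T\le V_T\le C'T)\ge c .$$
On this event, $\lambda_{Z_T}\asymp1/T$, $u_{Z_T}\asymp T^{1-s_\gamma}$ and $Z_T\le C\ln T$.

The choice $m_j=\lambda_j^\beta/j^2$ has $C_\beta<\infty$, and (12) gives the first claim. For the second, let $\mathcal J=\{j:c'T\le r^{2j}\le C'T\}$. This set is nonempty, and its size is bounded independently of $T$. Take $m_j=\lambda_j^\beta/|\mathcal J|$ on $\mathcal J$ and $m_j=0$ elsewhere, and apply (12) again. ∎

### C.3 Proof of Theorem 4(ii)

Here $\gamma\in[1/R,2/R]$, and constants depend only on $R$ and $\kappa$. Set $L=r^{4n}$. Take $d_j=\lceil Lr^{-2j}\rceil$ for $n<j\le2n$ and $d_j=1$ otherwise. Let $\theta_*$ be a unit vector of $E_{2n}$.

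**A killed random walk.** Since $4/\rho=(r+2+1/r)/(1-\delta)$, we have $4/\rho-2=r+1/r+k$ with $0\le k\le C/n$. So (11) is the transition matrix of the following chain, which we start at $2n$ and absorb at $0$.

- At level $j\ge1$, it jumps with probability $(4/\rho-2)w_j\asymp\ell_j/d_j$.
- A jump goes down with probability $r^2/(1+r^2)$, and up otherwise.
- At each jump, the chain is independently killed with probability $k/(r+1/r+k)\le C/n$.

The jump probability at level $j$ is comparable to the eigenvalue of $H$ on $E_j$. By (2),
$$\mathsf f_t\ge c\,\mathbb P(\text{the chain is alive at time }t\text{ and jumps between }t\text{ and }t+1).\tag{13}$$
Mean holding times are of order $L$ at the levels $n<j\le2n$, and at most $C\sqrt L$ at the levels $j\le n$. We show that, with constant probability, $n$ jumps occur within a deterministic window of length $O(\sqrt nL)$.

We first ignore the killing. From any level, the embedded walk never reaches the next higher level with probability at least $c_*=1-r^{-2}$.

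**The slow descent.** Let $\tau$ be the hitting time of $n$. Let $\tau'$ be the same time for a modified chain whose jump probability above $2n$ equals that at $2n$. The two chains agree until they exceed $2n$, so they can be coupled with $\mathbb P(\tau=\tau')\ge c_*$.

The time $\tau'$ is a sum of $n$ independent passage times, each from one level to the level below. The number of jumps in a passage has an exponential tail. Given the path, the holding times are geometric with means of order $L$. Each passage time thus has mean of order $L$ and second moment $O(L^2)$. Hence $\mathbb E\tau'\asymp nL$ and $\operatorname{Var}\tau'\le CnL^2$. By Chebyshev's inequality,
$$\mathbb P\big(|\tau-\mathbb E\tau'|\le C\sqrt nL\big)\ge c_*/2 .$$

**The fast descent.** Started at $n$, the chain leaves $\{1,\dots,n\}$ through $0$ with probability at least $c_*$, and it then makes at least $n$ jumps. The exit time has mean at most $Cn\sqrt L$. For large $n$, it exceeds $L$ with probability at most $c_*/2$.

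By the strong Markov property, with probability at least $c_*^2/4$ there are at least $n$ jumps within distance $C\sqrt nL$ of the time $\mathbb E\tau'$.

**Conclusion.** The total number of jumps before absorption has mean $O(n)$. By Markov's inequality, we can also require it to be at most $Cn$ and keep a probability of at least $c_*^2/8$. On this event, the chain escapes killing with probability at least $(1-C/n)^{Cn}\ge c$.

By (13), the sum of $\mathsf f_t$ over the window is at least $cn$. For large $n$, every time in the window is of order $nL$. Some $T\asymp nL$ therefore satisfies
$$\mathsf f_T\ge\frac{cn}{\sqrt nL}\ge c\,\frac{n^{3/2}}T,$$
and $\ln T\asymp n$. ∎
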